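\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{|\bn|_{TV(\Gamma)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title[TV of the Normal and Polyhedral Approximation]{Total Variation of the Normal and Polyhedral Approximation of Non-Convex Shapes}
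\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dudley's theorem on the approximation of convex bodies by polytopes is extended to arbitrary smooth bounded shapes in 3D.
It is shown that the boundary of such a shape can be enclosed, to within distance $\eps$, between two polyhedra with at most $C\,(k+T/\eps)$ triangles.
Here $T$ is the total variation of the normal vector field, $k$ is the number of boundary components, and $C$ is an absolute constant.
The bound holds for every $\eps>0$, has the optimal order, and requires no control of genus or reach.
Among the integrals of continuous, non-negative, symmetric and absolutely one-homogeneous functions of the principal curvatures, the total variation of the normal is proved to be the smallest one, up to a constant factor, which admits such a bound.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

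The success of total variation (TV) regularization in imaging has a counterpart in approximation theory.
By a theorem of Cohen, DeVore, Petrushev and Xu \cite{CDPX}, every function $u$ of bounded variation on a square lies within $L^2$-distance $C\,|u|_{TV}\,N^{-1/2}$ of a function made of $N$ constant pieces.
In this precise sense, an image of small total variation is close to a simple one.

Bergmann, Herrmann, Herzog, Schmidt and Vidal-N\'u\~nez \cite{BHHSV1} proposed an analogous prior for shapes $\Omega\subset\R^3$, the \emph{total variation of the normal}
\begin{equation}
\label{eq:TV}
\TV\coloneqq\int_\Gamma|D_\Gamma\bn|\dd s=\int_\Gamma(k_1^2+k_2^2)^{1/2}\dd s .
\end{equation}
Here $\Gamma$ is the boundary of $\Omega$, $\bn$ is its unit normal, and $k_1,k_2$ are its principal curvatures.
The experiments in their companion paper \cite{BHHSV2} show that a discrete version of \eqref{eq:TV} recovers piecewise flat shapes well.
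This raises the question whether \eqref{eq:TV} controls the number of flat pieces needed to describe a shape.
We show that it does, in the Hausdorff distance and at the optimal rate, and that this property singles it out among curvature integrals of the same homogeneity.

A \emph{smooth shape} is a non-empty bounded open set $\Omega\subset\R^3$ which lies on one side of its boundary $\Gamma$, a smooth, closed, embedded surface.
We write $\#\Gamma$ for the number of components of $\Gamma$.
A \emph{polyhedron} is a compact set bounded by a closed embedded surface which is a conforming mesh of finitely many flat triangles.
It may be non-convex, disconnected or empty.
Let $U_\eps(E)$ denote the open $\eps$-neighborhood of a set $E$.
An \emph{$\eps$-enclosure} of $\Omega$ is a pair of polyhedra such that
\begin{equation}
\label{eq:enclosure}
P_-\subset\Omega,\qquad \overline\Omega\subset\interior P_+,\qquad P_+\setminus\interior P_-\subset U_\eps(\Gamma).
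\end{equation}
In particular, $P_+$ is within Hausdorff distance $\eps$ of $\Omega$, and the complement of $P_-$ is within Hausdorff distance $\eps$ of the complement of $\Omega$.
Let $N(\Omega,\eps)$ be the least total number of triangles in an $\eps$-enclosure.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that every smooth shape $\Omega\subset\R^3$ and every $\eps>0$ satisfy
\begin{equation}
\label{eq:main}
N(\Omega,\eps)\le C\Bigl(\#\Gamma+\frac{\TV}{\eps}\Bigr).
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:converse}
Suppose that $\Phi\colon\R^2\to[0,\infty)$ is continuous and symmetric, and that $\Phi(tk_1,tk_2)=|t|\,\Phi(k_1,k_2)$ holds for all $t\in\R$.
There is a constant $C$ such that
\begin{equation}
\label{eq:Phi}
N(\Omega,\eps)\le C\Bigl(\#\Gamma+\frac1\eps\int_\Gamma\Phi(k_1,k_2)\dd s\Bigr)
\end{equation}
holds for all smooth shapes and all $\eps>0$ if and only if $\Phi\ge c\,(k_1^2+k_2^2)^{1/2}$ for some $c>0$.
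\end{theorem}

Three features of these results deserve mention.
\begin{enumerate}
\item
The bound \eqref{eq:main} is not asymptotic.
The shape may have any number of handles, thin tentacles and nearly touching sheets, on scales far below $\eps$.
\item
For convex $\Omega$ one has $\TV\le\int_\Gamma(k_1+k_2)\dd s\le4\pi\diam\Omega$.
Passing to the convex hull of $P_+$, we recover the three-dimensional case of the theorems of Dudley \cite{Dudley} and Bronshteyn and Ivanov \cite{BI}.
There is no logarithmic loss.
\item
The integrand in \eqref{eq:TV} cannot be replaced by the absolute mean curvature.
Neither can it be replaced by $|k_1k_2|^{1/2}$, which governs the limit $\eps\to0$ for a fixed smooth convex body.
\end{enumerate}

The main obstacle in the proof is that $\Gamma$ may consist locally of arbitrarily many sheets, which can be joined by small necks or spirals at almost no cost in \eqref{eq:TV}.
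We therefore make no attempt to decompose $\Gamma$.
Instead we cover the offset surface $\{\dist(\cdot,\Gamma)=\eps\}$ by flat plates which lie in the empty space between the sheets.
A plate is enlarged until either the nearby sheets bend, or the width of the gap around it changes.
Both events are paid for by \eqref{eq:TV}.
The empty space then forces plates which touch to stay together, and so the union of the thickened plates has linear complexity.

Section~\ref{sec:TV} collects preliminaries and discusses earlier work.
The plates are constructed in Section~\ref{sec:analysis}, and they are assembled into polyhedra in Section~\ref{sec:construction}.
Section~\ref{sec:optimality} contains the proof of Theorem~\ref{thm:converse} and two consequences of Theorem~\ref{thm:main}.

\section{Total Variation of the Normal and Mesh Size}
\label{sec:TV}

\subsection{Preliminaries}

The functional \eqref{eq:TV} scales like a length, and $N(\Omega,\eps)=N(\Omega/\eps,1)$ holds.
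In the proof of Theorem~\ref{thm:main} we therefore take $\eps=1$.
We abbreviate
\[
T\coloneqq\TV,\qquad d(p)\coloneqq\dist(p,\Gamma),\qquad X\coloneqq\{p\in\R^3:d(p)=1\}.
\]
The open ball of radius $r$ about $z$ is $B(z,r)$.
Up to the end of Section~\ref{sec:construction}, the letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

Given an orthonormal frame $\be_1,\be_2,\be_3$, a \emph{coordinate plane} is any plane $H_{j,t}=\{p:p\cdot\be_j=t\}$.
When $\be_3$ is regarded as vertical, we write $p=(y,h)\in\R^2\times\R$ and $\pi p=y$.
The \emph{slope} of the graph of a function $u$ is $|\nabla u|$.

\subsection{Relation to Planar Sections}

For an open set $W\subset\R^3$ and a coordinate plane transversal to $\Gamma$, we define
\[
\cost(H_{j,t},W)\coloneqq\int_{\Gamma\cap H_{j,t}\cap W}\frac{|D_\Gamma\bn|}{(1-(\bn\cdot\be_j)^2)^{1/2}}\dd\mathcal H^1 .
\]
Planes which are not transversal have infinite cost.
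By Meusnier's formula, the integrand bounds the curvature of the section $\Gamma\cap H_{j,t}$.
It also bounds the derivative of $\bn$.
Hence the cost dominates the variation of both the unit tangent and $\bn$ along every arc of the section inside $W$.
Sard's theorem and the coarea formula give
\begin{equation}
\label{eq:coarea}
\int_\R\cost(H_{j,t},W)\dd t\le\int_{\Gamma\cap W}|D_\Gamma\bn|\dd s .
\end{equation}

\subsection{Comparison with Prior Work}

Bounds which are uniform in the shape are classical for convex bodies; see \cite{Dudley,BI}.
For convex bodies in $\R^3$ of width at least $\eps$, Arya, da Fonseca and Mount \cite{AFM} obtained $C\,\mathrm{area}(\Gamma)^{1/2}/\eps$ facets, which is better than \eqref{eq:main} for elongated convex bodies.
These arguments depend on convexity throughout.

A second line of work fixes a smooth surface and lets $\eps\to0$.
It goes back to Fejes T\'oth \cite{FT}; see Gruber \cite{Gruber} for convex bodies, and Clarkson \cite{Clarkson} as well as Vegter and Wintraecken \cite{VW} for non-convex surfaces.
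The leading term is of the order $\eps^{-1}\int_\Gamma|k_1k_2|^{1/2}\dd s$, but the range of $\eps$ in which it applies depends on the surface.
That such estimates cannot be made uniform was observed for convex curves in \cite[Section~2.1]{AFM}.
Borodzik and Szczepanowska \cite{BS} bound the size of a triangulation by the area and a supercritical Menger-type energy which, unlike \eqref{eq:TV}, controls the genus.
Fu and Scott \cite{FS} construct piecewise linear approximations with controlled curvature integrals.
We know of no earlier uniform bound of order $1/\eps$ for general shapes which requires only an integral of the curvature.

Several ingredients of our proof have precedents.
Partitions adapted to a measure are the basis of \cite{BirmanSolomyak,CDPX}.
The idea of growing squares until they carry a fixed mass and then applying a Besicovitch selection is due to Rozenblum; see \cite{Solomyak} for its use in a borderline Sobolev embedding.
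Lemma~\ref{lem:local} is related in spirit to Simon's decomposition lemma \cite{Simon}, which assumes small curvature in $L^2$ and an area bound.
Lemma~\ref{lem:gap} is a many-sheeted form of the elementary inequality $\int|g'|^2\le\|g\|_\infty\int|g''|$ for compactly supported $g$.

Finally, \cite{BHHSV1} conjectured that spheres minimize \eqref{eq:TV} for given area.
This now follows from the Minkowski inequality for total absolute mean curvature \cite{LiLi,FM}, and it plays no role here.

\section{Analysis of Nearly Flat Regions}
\label{sec:analysis}

\subsection{The Gap Measure}

We begin with a measure which detects that neighboring sheets of $\Gamma$ fail to be parallel.
For almost every $y\in\R^2$, the vertical line over $y$ meets $\Gamma$ transversally, at finitely many heights $u_1(y)<u_2(y)<\cdots$ which are locally smooth in $y$.
We set
\begin{equation}
\label{eq:gap}
\lambda_3(E)\coloneqq\int_{\R^2}\sum_i\mathbf 1_E\Bigl(y,\frac{u_i+u_{i+1}}2\Bigr)\,|\nabla u_{i+1}-\nabla u_i|^2\dd y,
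\end{equation}
where the sum extends over those $i$ for which $u_{i+1}-u_i<20$ and $|\nabla u_i|,|\nabla u_{i+1}|\le2$.
The measures $\lambda_1,\lambda_2$ are defined in the same way with $\be_1,\be_2$ as the vertical direction.

\begin{lemma}
\label{lem:gap}
The orthonormal frame can be chosen such that $\lambda_j(\R^3)\le C\,T$ holds for $j=1,2,3$.
\end{lemma}

\begin{proof}
Let $\kappa_i(t)$ be the total absolute curvature of $\Gamma\cap H_{i,t}$, so that $\int\kappa_i\dd t\le T$ by \eqref{eq:coarea}.
For $j\ne i$, let $\tau_{ij}(t)$ be the number of points of this section whose tangent is parallel to $\be_j$.
When the frame is rotated about $\be_i$, the mean value of $\tau_{ij}(t)$ is at most $\kappa_i(t)$, by the area formula for the tangent direction.
Averaging over all frames, we find one with
\begin{equation}
\label{eq:tangents}
\sum_{i\ne j}\int_\R\tau_{ij}(t)\dd t\le6\,T .
\end{equation}

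By symmetry it suffices to bound the contribution of $\partial/\partial y_1$ to $\lambda_3(\R^3)$.
Fix a transversal section $\Gamma\cap H_{2,t}$ with a finite number $\tau=\tau_{23}(t)$ of vertical tangents.
Take two consecutive points of the section on a vertical line without such tangents.
Continue them to the left and to the right, as graphs $u<v$, for as long as the closed vertical segment between them contains no point with a vertical tangent.
We call the region swept out a \emph{strip}.
At either end of a strip, the limiting segment contains a point with a vertical tangent.
Near such a point the section consists of two graphs, so the point accounts for at most three strip ends on each side.
Hence there are at most $3\tau$ strips.

On a strip put $g=v-u$ and
\[
F\coloneqq\min\{g,20\}\,\bigl(\beta(v')-\beta(u')\bigr),\qquad \beta(a)\coloneqq\max\{-2,\min\{a,2\}\}.
\]
Then $F$ is locally Lipschitz, $|F|\le80$, and almost everywhere
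\[
F'=\mathbf 1_{\{g<20\}}\,(v'-u')\bigl(\beta(v')-\beta(u')\bigr)+\min\{g,20\}\,\bigl(\beta(v')-\beta(u')\bigr)' .
\]
The first term is non-negative, and it equals $|g'|^2$ wherever the pair contributes to \eqref{eq:gap}.
For the second term we use $|\beta(u')'|\le5\,|u''|/(1+u'^2)$, where the right hand side integrates to five times the total absolute curvature of the graph.
Every graph point bounds at most one strip from above and one from below.
Integrating and summing over the strips, we see that the section contributes at most $480\,\tau+200\,\kappa_2(t)$.
Integration in $t$ and \eqref{eq:tangents} finish the proof.
\end{proof}

We fix such a frame.
We also choose one point on each component of $\Gamma$, let $\mu_0$ be the sum of the unit point masses at these points, and define
\begin{equation}
\label{eq:mu}
\mu(E)\coloneqq\int_{\Gamma\cap E}|D_\Gamma\bn|\dd s+\sum_{j=1}^3\lambda_j(E)+\mu_0(E),
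\qquad\text{so that}\qquad \mu(\R^3)\le C\,(\#\Gamma+T).
\end{equation}
This measure does not change when the frame vectors are permuted or reversed.

\subsection{Structure at Unit Scale}

Where $\mu$ is small, $\Gamma$ resembles a union of parallel planes.
It is essential that the following statement does not involve the number of these planes.

\begin{lemma}
\label{lem:local}
For every $\sigma\in(0,1)$ there is $\theta\in(0,\sigma)$, independent of $\Gamma$, with the following property.
Suppose that $\mu(B(z,1/\theta))\le\theta^2$, and call a coordinate plane \emph{tame} if its cost in $B(z,1/\theta)$ is at most $\theta$.
Then there is a unit vector $\bm$ such that the following holds for all $p\in\Gamma\cap B(z,1/\sigma)$ and $q\in(p+\bm^\perp)\cap B(z,1/\sigma)$.
\begin{enumerate}
\item[(a)] If $p$ lies in a tame plane, then $|\bn(p)\times\bm|\le\sigma$.
\item[(b)] We have $d(q)\le\sigma$.
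\item[(c)] If $|\bm\cdot\be_j|\ge1/2$ and the line $q+\R\,\be_j$ lies in a tame plane, then this line meets $\Gamma$ within distance $\sigma$ of $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $\Gamma_k$ with $\theta_k\to0$.
After rigid motions, they share the same frame and $z=0$.
We pass to subsequences without further mention.
By \eqref{eq:coarea}, the set of $t$ for which $H_{j,t}$ is not tame has measure at most $\theta_k$.
In particular, every coordinate plane is a limit of tame ones.
We call $\Pi=p+\bnu^\perp$ a \emph{limit plane} if there are points $p_k\in\Gamma_k$ in tame planes with $p_k\to p$ and $\bn(p_k)\to\bnu$.

\textbf{First Step.}
\emph{If $\Pi$ is a limit plane and tame planes $H_k$ converge to a plane $H$ not parallel to $\Pi$, then $\Gamma_k\cap H_k$ contains arcs converging in $C^1_{\mathrm{loc}}$ to the line $\Pi\cap H$.}

Follow the tame section through $p_k$ in both directions.
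It cannot close up inside $B(0,1/\theta_k)$, since this would cost at least $2\pi$.
Until it leaves this ball, its tangent and $\bn$ vary by at most $\theta_k$.
These arcs thus converge to a line $L\subset\Pi$, and $\bn\to\bnu$ along them.
If $L$ is transversal to $H$, the arcs meet $H_k$ in points converging to $L\cap H$.
The same reasoning, applied to $\Gamma_k\cap H_k$ at these points, proves the claim, again with $\bn\to\bnu$ along the new arcs.
If $L$ is parallel to $H$, we first use a coordinate plane $H'$ transversal to $L$ to obtain arcs converging to $L'=\Pi\cap H'$.
This line is transversal to $H$, and we continue with $L'$ in place of $L$.

\textbf{Second Step.}
\emph{Any two limit planes are parallel.}

Otherwise they meet in a line.
Choose a coordinate plane $H$ transversal to that line and tame planes $H_k\to H$.
Then $\Gamma_k\cap H_k$ contains arcs converging in $C^1_{\mathrm{loc}}$ to two lines which cross.
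For large $k$ the arcs cross transversally, which is impossible in an embedded one-dimensional manifold.

\textbf{Third Step.}
\emph{Every limit of points $p_k\in\Gamma_k$ lies on a limit plane.}

Enclose $p_k$ in a box with sides of length at most $4\theta_k$, bounded by six tame planes.
Because of the term $\mu_0$ in \eqref{eq:mu}, this box contains no component of $\Gamma_k$.
Hence $\Gamma_k$ meets its boundary, which provides points in tame planes with the same limit.

\textbf{Conclusion.}
Every $\Gamma_k$ meets $B(0,1/\sigma)$, for otherwise it would not be a counterexample.
Thus there is a limit plane; let $\bm$ be its unit normal.
One of (a)--(c) fails for this $\bm$, at points $p_k\to p$ and $q_k\to q$.
By the last two steps, $\Pi=p+\bm^\perp$ is a limit plane, and it contains $q$.
A failure of (a) contradicts the second step.
A failure of (b) contradicts the first step, applied to a coordinate plane through $q$ which is not parallel to $\Pi$.
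In case (c), the tame planes containing $q_k+\R\,\be_j$ converge to a plane $H$, within which $\Pi\cap H$ crosses $q+\R\,\be_j$ transversally at $q$.
By the first step, $\Gamma_k$ meets $q_k+\R\,\be_j$ in points converging to $q$, again a contradiction.
\end{proof}

\subsection{Growth of Plates}

For each $x\in X$ we fix a unit vector $\bnu_x$ with $x-\bnu_x\in\Gamma$, and an \emph{axis} $\be\in\{\pm\be_1,\pm\be_2,\pm\be_3\}$ with $\bnu_x\cdot\be\ge1/\sqrt3$.
Whenever a single $x$ is considered, we relabel the frame so that the axis is $\be_3$.
We also fix $\delta\coloneqq10^{-10}$.

\begin{definition}
\label{def:plate}
A \emph{plate} at $x$ consists of an integer \emph{radius} $r\ge0$ and a plane through $x$ which is the graph of an affine function $\ell$ with $|\nabla\ell|\le3/2$.
For $t\ge0$ we put $S(t)\coloneqq\pi x+[-r-t,r+t]^2$ and denote the graph of $\ell$ over $S(t)$ by $K(t)$.
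We refer to the plate by the set $K=K(0)$.
Let $\bnu$ be the upward unit normal of the plane and $\zeta(p)\coloneqq\bnu\cdot(p-x)$.
The plate is \emph{admissible} if
\begin{equation}
\label{eq:A1}
d(z)\ge1-\delta\quad\text{and}\quad d(z-\bnu)\le\delta\qquad\text{for all }z\in K
\end{equation}
and if, in case $r\ge1$, there is a number $c\ge1$ such that
\begin{equation}
\label{eq:A2}
\bigl|d-\min\{1+\zeta,\,c-\zeta\}\bigr|\le\delta\qquad\text{on }U_{1/2}(K).
\end{equation}
\end{definition}

An admissible plate thus floats at height one above a flat floor, and a nearby ceiling is parallel to that floor.
Notice that $\bnu\cdot\be_3\ge2/\sqrt{13}>0.554$.
Hence the vertical distance of a point from the plane is at most $2\,|\zeta|$, and every point of $K(t)$ is within distance $3t$ of $K$.

\begin{proposition}
\label{prop:growth}
There is an absolute constant $\theta>0$ with the following property.
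If $K$ is an admissible plate of radius $r$ at $x$ and $\mu(U_{1/\theta}(K))\le\theta^2$, then there is an admissible plate of radius $r+1$ at $x$.
\end{proposition}

\begin{proof}
Let $\sigma\le\delta$ be a small absolute constant and take $\theta$ from Lemma~\ref{lem:local}.
We construct a plate which satisfies \eqref{eq:A1} and \eqref{eq:A2} with errors $O(\sigma)$, uniformly in $r$, so that the claim follows for sufficiently small $\sigma$.
Put
\[
W\coloneqq U_{1/\theta}(K),\qquad S\coloneqq S(10),\qquad Z\coloneqq\{(y,h):y\in S,\ |h-\ell(y)|\le25\}\subset U_{60}(K).
\]
For $i=1,2$, the set $E_i\coloneqq\{t:\cost(H_{i,t},W)>\theta\}$ has measure at most $\theta$ by \eqref{eq:coarea}.
Let $G\coloneqq S\setminus(E_1\times E_2)$.
Every point of $S$ is within distance $2\theta$ of $G$.

\textbf{First Step: Nearby Sheets.}
Lemma~\ref{lem:local} applies at every $z\in K$ and yields a vector $\bm_z$.
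Each vertical line over $G$ lies in a plane which is tame for all these $z$.
By \eqref{eq:A1} there is $p_z\in\Gamma$ with $|p_z-(z-\bnu)|\le\delta$.
Part (b), applied to the point of $p_z+\bm_z^\perp$ closest to $z$, gives
\[
1-\delta\le d(z)\le|\bnu\cdot\bm_z|+\delta+\sigma .
\]
With the proper choice of sign we obtain $|\bm_z-\bnu|\le\sqrt{6\delta}<10^{-4}$.
This has four consequences.
\begin{enumerate}
\item[(i)]
At each point of $\Gamma\cap Z$ over $G$, the tangent plane has slope at most $2$.
This follows from (a).
\item[(ii)]
Each point of $\Gamma\cap Z$ is within distance $O(\sigma)$ of a point of $\Gamma$ over $G$.
This follows from (c).
\item[(iii)]
$\Gamma$ does not meet $K(10)$.
Indeed, a common point would be within distance $30$ of some $z\in K$, and (b) would give $d(z)\le30\cdot10^{-4}+\sigma$.
\item[(iv)]
Over each $y\in G$ there is a point of $\Gamma$ with height in $(\ell(y)-2,\ell(y))$.
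To see this, choose $z\in K$ with $|\pi z-y|\le15$.
The plane $z-\bnu+\bnu^\perp$ lies below the graph of $\ell$, at a vertical distance between $1$ and $1.81$.
Over $y$, the plane $p_z+\bm_z^\perp$ deviates from it by less than $0.1$, and we apply (c).
\end{enumerate}

\textbf{Second Step: Floor and Ceiling.}
For $y$ near $G$, let $u(y)$ be the largest height of a point of $\Gamma$ over $y$ below $\ell(y)$, and let $v(y)$ be the smallest height above $\ell(y)$, with $v(y)=\infty$ if there is none.
By (i), (iii) and (iv), $u$ is smooth near every point of $G$, and $|\nabla u|\le2$ on $G$.
The same holds for $v$ at the points of $G$ where $v-u<20$.
Fix a smooth non-decreasing function $\phi$ with $\phi(t)=t$ for $t\le16$ which is constant on $[18,\infty]$, and put $w\coloneqq\phi(v-u)$.
Since $v$ is lower semicontinuous, $w$ is constant near the points of $G$ where $v-u\ge20$.
Hence $w$ is smooth near all of $G$, and $|\nabla w|\le C$ on $G$.
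At the points of $G$ where $v-u<20$ we have
\[
|D^2w|+|\nabla w|^2\le C\,\bigl(|D^2u|+|D^2v|+|\nabla v-\nabla u|^2\bigr).
\]
The Hessian of a graph of slope at most $2$ is bounded by $C\,|D_\Gamma\bn|$, and the last term occurs in \eqref{eq:gap}.
Therefore
\[
\int_G|D^2u|+|D^2w|+|\nabla w|^2\dd y\le C\,\mu(W)\le C\,\theta^2 .
\]
Lemma~\ref{lem:grid} provides an affine function $\ell_-$ with $|\nabla\ell_-|\le2$ and a constant $w_0>0$ such that $u=\ell_-+O(\sigma)$ and $w=w_0+O(\sigma)$ on $G$.
With $b\coloneqq\min\{w_0,15\}$ it follows that, on $G$,
\begin{equation}
\label{eq:ceiling}
v\ge\ell_-+b-O(\sigma),\qquad\text{and}\qquad v=\ell_-+b+O(\sigma)\quad\text{if }b<15 .
\end{equation}

\textbf{Third Step: The Distance Function.}
Consider the slab between the graphs $\Pi_-$ of $\ell_-$ and $\Pi_+$ of $\ell_-+b$.
Let $\bnu'$ be their upward unit normal, and let $\zeta_\pm$ be the signed distances from $\Pi_\pm$, positive inside the slab.
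Since $\ell-2<u<\ell<v$ holds on $G$, the part of the slab over $S$ is contained in $Z$.
For the same reason, $x$ is within distance $O(\sigma)$ of the slab, and $\zeta_-(x)\le2+O(\sigma)$.

Over $G$ there is no point of $\Gamma$ strictly between $u$ and $v$.
By (ii) and \eqref{eq:ceiling},
\begin{equation}
\label{eq:empty}
\min\{\zeta_-,\zeta_+\}\le O(\sigma)\qquad\text{at all points of $\Gamma$ over $S$}.
\end{equation}
Conversely, over $S$ we have $d=O(\sigma)$ on $\Pi_-$, and also on $\Pi_+$ if $b<15$.
If $b=15$, then $\zeta_-+\zeta_+\ge15/\sqrt5>6$.
In both cases we conclude that
\begin{equation}
\label{eq:profile}
d=\min\{\zeta_-,\zeta_+\}+O(\sigma)
\end{equation}
at all points of the slab over $S(5)$ with $\zeta_-\le3$.

\textbf{Fourth Step: The New Plate.}
From $d(x)=1$ and \eqref{eq:profile} we get $\zeta_\pm(x)\ge1-O(\sigma)$.
The vertical components of $\bnu'$ and $\bnu_x$ add up to at least $1/\sqrt5+1/\sqrt3>1$, so $\bnu'\cdot\bnu_x>-1/2$.
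Consequently $\zeta_+(x-\bnu_x)=\zeta_+(x)+\bnu'\cdot\bnu_x\ge1/2-O(\sigma)$.
Now \eqref{eq:empty}, applied to $x-\bnu_x\in\Gamma$, shows that $\zeta_-(x)\le\bnu'\cdot\bnu_x+O(\sigma)$.
Thus
\[
\zeta_-(x)=1+O(\sigma)\qquad\text{and}\qquad|\bnu'-\bnu_x|=O(\sqrt\sigma).
\]
The plane through $x$ with normal $\bnu'$ therefore has slope at most $\sqrt2+O(\sqrt\sigma)\le3/2$.
Together with the radius $r+1$ it defines a plate.
With $\zeta'(p)=\bnu'\cdot(p-x)$ and $c\coloneqq\max\{1,\zeta_+(x)\}$ we have $\zeta_-=1+\zeta'+O(\sigma)$ and $\zeta_+=c-\zeta'+O(\sigma)$.
Hence \eqref{eq:profile} and the bound $d=O(\sigma)$ on $\Pi_-$ yield \eqref{eq:A1} and \eqref{eq:A2} with errors $O(\sigma)$.
\end{proof}

At every $x\in X$, the plate with radius $0$ and normal $\bnu_x$ is admissible.
Since $\Gamma$ is bounded, \eqref{eq:A1} bounds the radii of all admissible plates.
We choose an admissible plate $K_x$ of maximal radius at each $x\in X$.
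By Proposition~\ref{prop:growth},
\begin{equation}
\label{eq:heavy}
\mu\bigl(U_{1/\theta}(K_x)\bigr)>\theta^2 .
\end{equation}
The purpose of \eqref{eq:A2} is to prevent plates which touch from drifting apart.

\begin{lemma}
\label{lem:coherence}
Suppose that $K$ is admissible with $r\ge1$.
Then $|d-1|\le\delta$ on $K(1/10)$.
Moreover, let $\delta\le\alpha\le10^{-3}$, and let $\Sigma$ be a line segment with $\pi\Sigma\subset S(1/10)$ on which $|d-1|\le\alpha$.
If one point of $\Sigma$ has vertical distance at most $\alpha$ from the plane of $K$, then all points of $\Sigma$ have vertical distance at most $20\,\alpha$ from it.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:A2} with $\zeta=0$.
A point of $\Sigma$ with $|\zeta|\le10\,\alpha$ belongs to $U_{1/2}(K)$.
By \eqref{eq:A2}, its value of $\zeta$ is within $2\alpha$ of $0$ or of $c-1$, and so it lies in a fixed set of measure at most $8\alpha$.
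If $|\zeta|$ grew from at most $\alpha$ to $10\,\alpha$ along $\Sigma$, this set would contain an interval of length $9\alpha$.
Hence $|\zeta|<10\,\alpha$ on $\Sigma$.
\end{proof}

\section{Construction of the Polyhedra}
\label{sec:construction}

Let $\rho\coloneqq100\,\delta$.
In the coordinates belonging to $x\in X$, we thicken $K_x$ to the open parallelepiped
\[
Q_x\coloneqq\{(y,h):y\in\interior S(\rho),\ |h-\ell(y)|<\rho\},
\]
which we call a \emph{box}.
It contains $B(x,\rho/2)$.
Its closure lies within distance $4\rho$ of $K_x$ and is therefore disjoint from $\Gamma$.
We select boxes which cover $X$, count their intersections, and triangulate the boundary of their union.

\subsection{The Selection Step}

We choose points $x_1,x_2,\ldots$ successively.
Among the points of $X$ not covered by $Q_{x_1},\ldots,Q_{x_{j-1}}$, we take as $x_j$ one whose plate has the largest radius.
The selected points have mutual distance at least $\rho/2$.
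Hence the process ends after a finite number $M$ of steps, with a cover of the compact set $X$.
We write $K_j,Q_j,S_j(t),r_j$ for the objects belonging to $x_j$, so that $r_1\ge r_2\ge\cdots$.

\begin{lemma}
\label{lem:overlap}
Every ball $B(z,\delta)$ meets at most $13$ of the plates $K_1,\ldots,K_M$.
Moreover, $M\le C\,(\#\Gamma+T)$.
\end{lemma}

\begin{proof}
Since $2\delta<\rho/2$, the ball meets at most one plate of radius $0$.
It suffices to show that it meets at most four plates of positive radius with axis $\pm\be_3$.
Let $K_i,K_j$ be two of them, $i<j$.
Then $\pi z\in S_i(\delta)\cap S_j(\delta)$, and over $\pi z$ the two planes have vertical distance at most $4\delta$.

Suppose that $\pi x_j\in S_i(\delta)$.
We apply Lemma~\ref{lem:coherence} to $K_i$, with $\alpha=4\delta$ and the segment in $K_j(\delta)$ over $[\pi z,\pi x_j]$.
It shows that $x_j$ has vertical distance at most $80\,\delta<\rho$ from the plane of $K_i$.
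Thus $x_j\in Q_i$, contrary to the selection rule.
Consequently
\[
|\pi x_i-\pi x_j|_\infty>r_i+\delta\ge\max\bigl\{|\pi x_i-\pi z|_\infty,\,|\pi x_j-\pi z|_\infty\bigr\}.
\]
Hence $\pi x_i$ and $\pi x_j$ cannot lie in the same closed quadrant about $\pi z$, and the first claim follows.

Covering by balls of radius $\delta$, we see that a ball of radius $1/\theta$ meets at most $C$ selected plates.
Now \eqref{eq:heavy} and \eqref{eq:mu} give
\[
M\,\theta^2\le\sum_{j=1}^M\mu\bigl(U_{1/\theta}(K_j)\bigr)\le C\,\mu(\R^3)\le C\,(\#\Gamma+T).\qedhere
\]
\end{proof}

\subsection{The Counting Step}

Bounded overlap alone does not imply that the number of intersecting pairs of boxes is linear in $M$.
To prove this, we attach at most $37$ \emph{marked points} to each plate.
If $r_j=0$, we mark $x_j$.
Otherwise we mark the corners of the parallelogram $\widehat K_j\coloneqq K_j(2\rho)$, and the points, end points included, which divide each of its two midlines into $16$ equal parts.

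\begin{lemma}
\label{lem:marked}
Suppose that $\overline Q_i\cap\overline Q_j\ne\emptyset$.
Then one of the plates $K_i,K_j$ has distance less than $1$ from a marked point of the other.
\end{lemma}

\begin{proof}
The two plates have distance at most $8\rho$, which settles the case that one radius is zero.
Let both radii be positive.
We label the frame so that the axis of $K_i$ is $\be_3$ and the axis of $K_j$ is not $\pm\be_1$.

\textbf{First Step: Reduction to the Plane.}
There is a point $z\in K_j(\rho)$ within distance $\rho$ of $\overline Q_i$.
It satisfies $\pi z\in S_i(2\rho)=\pi\widehat K_i$, and its vertical distance from the plane of $K_i$ is at most $3\rho$.
We apply Lemma~\ref{lem:coherence} to $K_i$, with $\alpha=3\rho$ and segments in $K_j(1/10)$ starting at $z$.
It shows that the vertical distance from the plane of $K_i$ is at most $60\,\rho$ on two sets: on the part of $\widehat K_j$ over $\pi\widehat K_i$, and on the disk of radius $1/20$ about $z$ in the plane of $K_j$.

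In view of the first set, it suffices to show that one of the intersecting parallelograms $\pi\widehat K_i$, $\pi\widehat K_j$ contains the projection of a marked point of the other.
In view of the second, the sine of the angle between the two planes is at most $1200\,\rho$.
Therefore $\pi$ shortens lengths in the plane of $K_j$ by a factor of at most $2$.
Each of $\widehat K_i,\widehat K_j$ has two sides orthogonal to $\be_1$.
It follows that both projections have the form
\[
\{(t,s):t\in I,\ |s-a(t)|\le\omega\},\qquad |a'|\le2,\qquad\omega\le|I|\le4\omega,
\]
with a compact interval $I$ and an affine function $a$.

\textbf{Second Step: Two Parallelograms.}
Denote the two sets of data by $(I,a,\omega)$ and $(\tilde I,\tilde a,\tilde\omega)$, where $\omega\le\tilde\omega$.
Let $t_*$ minimize $|a-\tilde a|$ on $I\cap\tilde I$.
Unless the minimum is zero, we can and do take $t_*$ to be an end point of $I$ or of $\tilde I$.
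Since the parallelograms intersect, so do their sections $J$ and $\tilde J$ over $t_*$.

If $J\not\subset\tilde J$, then the minimum is not zero, and each section contains an end point of the other.
One of the sections is a side of its parallelogram, so a corner of one parallelogram lies in the other.

If $J\subset\tilde J$, then $|a-\tilde a|\le\tilde\omega-\omega$ at $t_*$, and hence $|a(t)-\tilde a(t)|\le\tilde\omega$ whenever $|t-t_*|\le\omega/4$.
The marked points on the midline $\{(t,a(t)):t\in I\}$ have spacing $|I|/16\le\omega/4$ in $t$.
Take two consecutive ones whose parameters enclose $t_*$.
Since $|\tilde I|\ge\omega$, at least one of these parameters belongs to $\tilde I$.
The corresponding point lies in the other parallelogram.
\end{proof}

Consider the graph on $\{1,\ldots,M\}$ in which two indices are joined if their closed boxes intersect.
We orient each edge away from a plate which provides the marked point in Lemma~\ref{lem:marked}.
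By Lemma~\ref{lem:overlap}, all out-degrees are bounded by an absolute constant $D$.
Every oriented triangle contains a directed path of length two.
Thus the graph has
\begin{equation}
\label{eq:cliques}
\text{at most $DM$ edges and at most $D^2M$ triangles.}
\end{equation}

\subsection{The Triangulation Step}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We perturb the $6M$ planes bounding the boxes so that any three of them meet in exactly one point and no four have a common point.
If the perturbation is small, the open boxes still cover $X$, their closures still avoid $\Gamma$, and disjoint closures remain disjoint.
Put
\[
V\coloneqq\{d\ge1\}\cup\overline Q_1\cup\dots\cup\overline Q_M .
\]
This closed set is disjoint from $\Gamma$, and its interior contains $\{d\ge1\}$.
Near a point of $\partial V$ it therefore coincides with the union of the closed boxes.
At most three of the planes pass through such a point.
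Locally $V$ is thus one of the sets
\[
A_1,\quad A_1\cap A_2,\quad A_1\cup A_2,\quad A_1\cap A_2\cap A_3,\quad(A_1\cap A_2)\cup A_3,\quad A_1\cup A_2\cup A_3,
\]
where the $A_i$ are closed half-spaces with linearly independent normals.
Hence $\partial V$ is a closed embedded polyhedral surface, and three faces meet at each vertex.

Each vertex is the intersection of three planes which belong to at most three pairwise intersecting boxes.
By \eqref{eq:cliques} there are at most $CM$ vertices.
Each face is a planar polygon, possibly with holes.
If it has $n$ vertices and $m\le n/3$ holes, it can be divided into $n+2m-2\le2n$ triangles without new vertices.
So $\partial V$ is a conforming mesh of at most $CM$ triangles.

The polyhedra $P_-\coloneqq V\cap\Omega$ and $P_+\coloneqq\R^3\setminus\interior(V\setminus\Omega)$ satisfy \eqref{eq:enclosure} with $\eps=1$, and $\partial V$ is the disjoint union of their boundaries.
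Lemma~\ref{lem:overlap} now yields \eqref{eq:main}.
\end{proof}

\section{Optimality and Consequences}
\label{sec:optimality}

\subsection{Optimality of the Bound and of the Functional}

\begin{remark}\hfill
\begin{enumerate}
\item
Both terms in \eqref{eq:main} are needed.
For a ball of radius $r\ge\eps$, each triangle of $\partial P_+$ lies in a spherical shell of thickness $\eps$ and thus has diameter $O(\sqrt{r\eps})$.
Since $\partial P_+$ has area at least $4\pi r^2$, we get $N(\Omega,\eps)\ge c\,\TV/\eps$.
Tiny balls far from each other show that $\#\Gamma$ cannot be omitted.
\item
Enclosures may lose features thinner than $\eps$.
They need not have the topology of $\Omega$, and densely folded parts of $\Gamma$ need not be close to $\partial P_\pm$.
A change of topology is unavoidable in \eqref{eq:main}, because tiny handles raise the genus at arbitrarily small cost in \eqref{eq:TV}.
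\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Sufficiency is Theorem~\ref{thm:main}.
Suppose that \eqref{eq:Phi} holds and that the lower bound on $\Phi$ fails.
By compactness, symmetry and homogeneity, $\Phi(1,a)=0$ for some $a\in[-1,1]$.
In this proof, constants may depend on $\Phi$ and $a$.
For $a\ne0$, let $\Sigma_a$ be the surface of revolution whose profile has radius and height
\[
r(\vartheta)=\sin^a\vartheta,\qquad h(\vartheta)=a\int_{\pi/2}^\vartheta\sin^at\dd t,\qquad0<\vartheta<\pi .
\]
Up to a common sign, its principal curvatures are $a^{-1}\sin^{1-a}\vartheta$ and $\sin^{1-a}\vartheta$.
Hence $\Phi$ vanishes on $\Sigma_a$.

\textbf{First Case: $0\le a\le1$.}
We claim that there are smooth shapes $\Omega_k$ with connected boundary and $\int\Phi\dd s\to0$ which converge, in the Hausdorff distance, to a convex body that is not a polytope.
It is enough to find convex bodies of class $C^{1,1}$ with these properties.
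Indeed, mollifying the radial function of such a body changes $\int\Phi\dd s$ arbitrarily little.
For $a>0$, the closure of $\Sigma_a$ itself bounds a convex $C^{1,1}$ body.
For $a=0$, the parallel body of a convex polytope at distance $t$ satisfies $\int\Phi\dd s=4\pi t\,\Phi(1,1)$, and we let $t\to0$ while the polytopes tend to a ball.

By \eqref{eq:Phi} there are $\eps_k\to0$ for which $N(\Omega_k,\eps_k)$ is bounded.
The convex hulls of the outer polyhedra have a bounded number of vertices, so their limit is a polytope.
This is a contradiction.

\smallskip
In the remaining cases we use a topological lower bound.
Suppose that there are closed curves $\gamma_1,\ldots,\gamma_n$ in $\Omega$ and $\gamma_1',\ldots,\gamma_n'$ outside $U_\eps(\Omega)$ whose linking matrix is the identity.
The $\gamma_i'$ avoid $P_+$, so the $\gamma_i$ are independent in $H_1(P_+;\mathbb Q)$.
By the Mayer--Vietoris sequence, $H_1(\partial P_+)\to H_1(P_+)$ is onto.
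Thus $\partial P_+$ has at least $n$ edges, and
\begin{equation}
\label{eq:linking}
N(\Omega,\eps)\ge2n/3 .
\end{equation}

\textbf{Second Case: $-1<a<0$.}
Now $\Sigma_a$ is a neck of waist radius $1$ which is asymptotic to two parallel planes.
Each end is the graph, over its plane, of a function whose derivatives of order $j=0,1,2$ are $O(r^{1+1/a-j})$.
Cutting off between $r=L$ and $r=2L$ makes the ends flat, at the price $\int\Phi\dd s=O(L^{1+1/a})$.
We drill $q^2$ such holes into the slab between the two planes, on a square grid of spacing $5L$.
We then close the slab by a circular rim with a fixed profile and radius $O(qL)$.
The resulting shape has connected boundary and $\int\Phi\dd s\le C\,(q^2L^{1+1/a}+qL)$.
Circles around the holes and the axes of the holes, closed up far away, give \eqref{eq:linking} with $n=q^2$ and $\eps=1/2$.
Dividing \eqref{eq:Phi} by $q^2$ and letting $q\to\infty$, we obtain $1\le C\,L^{1+1/a}$.
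This is false for large $L$, because $1+1/a<0$.

\textbf{Third Case: $a=-1$.}
Here $\Phi$ vanishes on all minimal surfaces.
The Schwarz P surface is an embedded, $\Z^3$-periodic minimal surface which separates the edges of the cubic lattice from those of the dual lattice; see \cite{Schoen}.
Write it as the regular zero set of a smooth periodic function $f$.
Choose a smooth function $\psi$ which vanishes on $(-\infty,0]$, is positive elsewhere, and equals $1$ on $[1,\infty)$.
For integers $q\ge3$ put
\[
\psi_q(p)\coloneqq\sum_{i=1}^3\bigl(\psi(-p_i)+\psi(p_i-q)\bigr),\qquad\Omega_q\coloneqq\{f+t\,\psi_q<0\}.
\]
By Sard's theorem we can fix $t>\max|f|$ which is a regular value of $-f/\psi_q$ on $\{\psi_q>0\}$ for every $q$.
Then $\Omega_q$ is a smooth shape in $(-1,q+1)^3$, and its boundary is minimal inside $[0,q]^3$.
Near each of the remaining $O(q^2)$ lattice cells, the defining function is a translate of one of finitely many fixed functions.
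Every boundary component meets one of these cells, since there is no closed minimal surface in $\R^3$.
Thus, for fixed $\eps$, the right hand side of \eqref{eq:Phi} is $O(q^2)$.

On the other hand, take a linked pair of unit squares, one from each lattice.
Its translates by $3\,\Z^3$ inside $[0,q]^3$ give \eqref{eq:linking} with $n\ge c\,q^3$ for large $q$, and with an $\eps>0$ independent of $q$.
This is again a contradiction.
\end{proof}

\subsection{The Case of Triangulated Surfaces}

For a polyhedron $P$, the discrete total variation of the normal from \cite{BHHSV2} is $|\bn|_{DTV(\partial P)}=\sum_E\Theta_E\,|E|$.
The sum runs over the edges, and $\Theta_E$ is the angle between the two adjacent normals.
This number bounds the size to which a mesh can be simplified, whatever its original size.

\begin{corollary}
\label{cor:mesh}
There is an absolute constant $C$ with the following property.
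For every non-empty polyhedron $P$ and every $\eps>0$ there is a polyhedron $P'$ with at most $C\,(\#\partial P+|\bn|_{DTV(\partial P)}/\eps)$ triangles which is within Hausdorff distance $\eps$ of $P$ and agrees with $P$ outside $U_\eps(\partial P)$.
\end{corollary}

\begin{proof}
We round each edge by a profile of size $t$ with monotone tangent direction.
Near each vertex we insert a fixed smooth cap, scaled by $t$.
This yields smooth shapes with the same number of boundary components and with total variation $|\bn|_{DTV(\partial P)}+O(t)$; compare \cite[Theorem~2.1]{BHHSV2}.
They are within Hausdorff distance $O(t)$ of $P$ and differ from $P$ only within distance $O(t)$ of $\partial P$, where the constants depend on $P$.
For small $t$, let $P'$ be the outer polyhedron of the $\eps/2$-enclosure from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Entropy in the Hausdorff Distance}

Since \eqref{eq:main} has no logarithmic loss, it determines the exact order of the Hausdorff entropy.
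This order exceeds the order $1/\eps$ for convex surfaces \cite{Bronshtein} by precisely one logarithm.

\begin{corollary}
\label{cor:entropy}
Consider the connected, closed, embedded smooth surfaces in $(0,1)^3$ with $\TV\le T$.
Let $\mathcal M(T,\eps)$ be the largest number of them with mutual Hausdorff distance at least $\eps$.
There are absolute constants $c,C>0$ such that, for every $T>0$ and all sufficiently small $\eps$ depending on $T$,
\[
c\,\frac T\eps\log\frac1\eps\le\log\mathcal M(T,\eps)\le C\,\frac T\eps\log\frac1\eps .
\]
\end{corollary}

\begin{proof}
For each surface choose an $\eps$-enclosure with $O(T/\eps)$ triangles.
Record the connectivity of both meshes and, for each vertex, a cube of the grid $\eps\,\Z^3$ containing it.
For small $\eps$, the logarithm of the number of possible records is $O((T/\eps)\log(1/\eps))$.
Suppose that $\Gamma$ and $\Gamma'$ have the same record.
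The linear homotopy from $\partial P_\pm'$ to $\partial P_\pm$ moves points by less than $2\eps$.
It therefore preserves winding numbers modulo $2$ on the open set $\{\dist(\cdot,\Gamma')>3\eps\}$.
On this set $P_\pm$, $P_\pm'$ and $\Omega'$ all coincide, and hence so do $\Omega$ and $\Omega'$.
Thus $\Gamma$ does not meet it.
By symmetry, the two surfaces have Hausdorff distance at most $3\eps$.
Replacing $\eps$ by $\eps/4$ gives the upper bound.

For the lower bound, fix a surface with total variation at most $T/2$ which contains a flat square.
The square contains $n\ge c_T\,\eps^{-2}$ sites of mutual distance at least $10\,\eps$.
A fixed bump, scaled to have height and radius $2\eps$, adds $O(\eps)$ to \eqref{eq:TV}.
Thus bumps can be placed at any $m=\lfloor cT/\eps\rfloor$ of the sites.
Different choices give surfaces at distance at least $\eps$, and $\log\binom nm\ge m\log(n/m)$.
\end{proof}

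\section{Conclusions and Outlook}
\label{sec:conclusions}

Up to an absolute factor and a term counting components, the total variation of the normal divided by $\eps$ bounds the number of triangles needed to enclose a smooth shape in $\R^3$ with tolerance $\eps$.
Within the class of integrands in Theorem~\ref{thm:converse}, no essentially smaller functional has this property.
This gives a precise sense in which the prior of \cite{BHHSV1} is a surrogate for the number of flat pieces.

We have not estimated the constant in \eqref{eq:main}, which passes through the compactness argument of Lemma~\ref{lem:local}.
It also remains open whether the polyhedron $P'$ in Corollary~\ref{cor:mesh} can be chosen such that its own discrete total variation is at most a constant multiple of that of $P$.

\appendix
\section{A Sobolev Inequality on a Grid}

The following version of the embedding $W^{2,1}\subset L^\infty$ in the plane uses no information about the function off a dense family of lines.

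\begin{lemma}
\label{lem:grid}
Let $S=I_1\times I_2$ be a closed square of side $s\ge1$.
Suppose that $E_1,E_2\subset\R$ have measure at most $\theta\in(0,1/2]$, and put $G=S\setminus(E_1\times E_2)$.
Let $f$ be of class $C^2$ near $G$, with $|\nabla f|\le L$ on $G$ and $\int_G|D^2f|\dd y\le L\theta$ for some $L>0$.
Then there is $a\in G$ such that the first-order Taylor polynomial $\ell$ of $f$ at $a$ satisfies $|f-\ell|\le11L\theta$ on $G$.
If in addition $\int_G|\nabla f|^2\dd y\le L^2\theta^2$, the same holds with the constant $\ell=f(a)$.
\end{lemma}

\begin{proof}
We may assume $L=1$.
By Fubini's theorem there are $a_i\in I_i\setminus E_i$ such that the integral of $\theta^{-1}|D^2f|$ along each of the two axis-parallel lines through $a=(a_1,a_2)$ in $S$ is at most $4/s$.
Under the additional assumption we arrange this for $\theta^{-1}|D^2f|+\theta^{-2}|\nabla f|^2$.
On both lines we then have $|f-\ell|\le4\theta$, by Taylor's formula in the first case and by the Cauchy--Schwarz inequality in the second.

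Let $y\in G$, say with $y_2\notin E_2$.
Then
\[
f(y_1,y_2)-f(a_1,y_2)-f(y_1,a_2)+f(a_1,a_2)=\int_{a_1}^{y_1}\partial_1f(t,y_2)-\partial_1f(t,a_2)\dd t .
\]
The modulus of the integrand is at most $\int_{I_2}|D^2f(t,\cdot)|$ for $t\notin E_1$, and at most $2$ for $t\in E_1$.
Hence the left hand side has modulus at most $3\theta$.
The same combination of values of $\ell$ vanishes, and $f(a)=\ell(a)$.
It follows that $|f(y)-\ell(y)|\le3\theta+4\theta+4\theta$.
\end{proof}

\end{document}
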